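# Distribution-Free Learning by Cancellation

Claude

*Autonomous unpublished manuscript*

**Abstract**

We give a short proof of the theorem of Schlag (2007) that binomial fictitious play attains minimax risk in choice between two actions with bounded paired payoffs. Cancelling the wins of one action against those of the other shows what it costs to choose the trailing action. One inequality results, and it yields optimality among symmetric rules, minimax risk, a least favorable prior and the necessary condition on other minimax rules. No saddle point theory, posterior calculation or reduction to symmetric rules is needed. An example shows that one degenerate case must be removed from the necessary condition as originally stated.

Keywords: fictitious play, minimax risk, matched pairs, finite sample, least favorable prior.

JEL classification numbers: C44, D81, D83.

## 1 Introduction

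Why is it optimal to round past payoffs at random to 0 or 1 and then choose the action that is ahead? Schlag (2007) calls this rule *binomial fictitious play*. His main result, Proposition 2, has three parts. No symmetric rule does better against any binary distribution. The rule attains minimax risk, with a least favorable prior on binary distributions. Any other minimax rule must also choose the leader when facing a binary distribution in the support of a least favorable prior. We derive all three parts from one inequality.

We know of two methods for proving results of this kind. The first sets up a *game against nature*. Schlag (2007) selects a worst binary distribution, builds a prior from it and verifies a saddle point. The best response property, which rests on Bayes' rule, is left to the reader, and the remaining claims are drawn from properties of saddle points. Equilibrium arguments are also used for treatment choice by Stoye (2009) and by Chen and Guggenberger (2025).

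The second method uses *invariance*. It goes back to work on selecting the best population by Bahadur (1950); see also Bahadur and Robbins (1950). The argument closest to ours is that of Kotłowski (2016), who treats several experts under three regret-type criteria. He reduces the problem to permutation invariant strategies, shows that following the leader is best among these for binary losses, and then rounds. These other papers study different models, so our comparison is with their methods as they would apply here.

Our proof bounds an arbitrary rule directly. A binary sample consists of a tied part and a surplus of wins for the leader. The tied part is equally likely under a distribution and its mirror image, so only the surplus matters. This expresses the excess risk of any rule, added over the two distributions, as a sum of nonnegative terms. Compared with the first method, there is no equilibrium to find or verify, and the minimax property needs neither continuity nor compactness. Compared with the second, no rule has to be symmetrized. The same sum also supplies the strict inequalities needed for the first and third parts.

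The gain lies in having fewer steps, and we claim no new principle. Comparing two likelihoods sample by sample is the idea of Neyman and Pearson (1933). Writing excess risk as a weighted sum of disagreements with the best rule is familiar from classification (Devroye et al., 1996, Chapter 2). Bounding a maximum by a two-point average is standard and underlies both methods above. Random rounding is credited by Schlag (2007) to Cucconi (1968) and Schlag (2003). No result from these works is assumed below.

Two points in the original need correction. Its third part can fail when the value of minimax risk is zero and the distribution in question has equal means. We prove it in all other cases. In addition, the theorem is stated for roundings that preserve the set of possible distributions, and such a rounding is said always to exist. We keep this hypothesis and show that it is neither automatic nor dispensable.

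Sections 2 and 3 give the setting and the rules. Section 4 contains the proof and the two counterexamples. Section 5 draws consequences for repeated choice, and Section 6 concludes.

## 2 Choice from Paired Data

The payoffs of actions 1 and 2 have an unknown joint distribution $P\in\Delta[0,1]^2$ with means $\mu_1(P)$ and $\mu_2(P)$. Here $\Delta A$ is the set of Borel probability measures on $A$, with the weak topology. Exchanging the two coordinates turns $P$ into its *mirror image* $P^s$. A distribution is *binary* if it is concentrated on $\{0,1\}^2$, and the letter $B$ is reserved for such distributions.

A sample consists of $n\ge 0$ independent draws from $P$. A *rule* $\sigma$ is a measurable map from samples to choice probabilities $(\sigma_1,\sigma_2)$. It is *symmetric* if exchanging the coordinates of every observation exchanges $\sigma_1$ and $\sigma_2$.

## 3 Two Rules

In a given sample, the action with the larger total payoff *leads* and the other *trails*. The *lead* is the absolute difference of the totals. *Fictitious play* $\sigma^f$ chooses the leader and tosses a fair coin at a tie.

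Let $e_\sigma(x)$ be the probability that $\sigma$ chooses the trailing action at the sample $x$, with $e_\sigma(x)=0$ at a tie. We say that $\sigma$ *deviates under* $B$ if $e_\sigma(x)>0$ for some sample $x$ that has positive probability under $B$. In Schlag's terms, this says that $\sigma$ is not observationally equivalent to fictitious play when facing $B$.

A *mean preserving transformation* is a Markov kernel $t$ that sends each $y\in[0,1]^2$ to a random point $t(y)\in\{0,1\}^2$ with expectation $y$. Fix any such $t$. *Binomial fictitious play* $\sigma^b$ applies $t$ independently to each observation and uses $\sigma^f$ on the result.

Write $\bar P$ for the distribution of $t(Y)$ when $Y$ has distribution $P$, and $\bar P^s$ for the mirror image of $\bar P$. Then $\bar P$ is binary and has the same means as $P$. Since $t$ must fix each point of $\{0,1\}^2$, we have $\bar B=B$.

## 4 Minimax Risk

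We work under the assumptions of Schlag (2007).

The *loss* $g(i,P)\ge 0$ from action $i$ is a continuous function of the two means. It satisfies $g(1,P)=g(2,P^s)$, and $g(2,P)-g(1,P)$ has the same sign as $\mu_1(P)-\mu_2(P)$. Loss *reflects learning when learning matters* if it is zero whenever the means are equal. An example is *regret*, $g(i,P)=\max\{\mu_1,\mu_2\}-\mu_i$.

The set $\mathcal P\subseteq\Delta[0,1]^2$ of possible distributions is nonempty and closed, and $P\in\mathcal P$ implies $P^s\in\mathcal P$. The transformation $t$ is $\mathcal P$ *invariant*, meaning that $P\in\mathcal P$ implies $\bar P\in\mathcal P$.

The *risk* of a rule is $g(\sigma,P)=\sum_i g(i,P)\,E_P\sigma_i$. Against a prior $Q\in\Delta\mathcal P$ it is $g(\sigma,Q)=\int g(\sigma,P)\,dQ(P)$. A rule *attains minimax risk* if it minimizes $\sup_{P\in\mathcal P}g(\sigma,P)$. A prior is *least favorable* if it maximizes $\inf_\sigma g(\sigma,Q)$. Put
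$$V=\sup_{P\in\mathcal P}g(\sigma^b,P).$$

By definition, a symmetric rule has the same risk at $P$ and at $P^s$. Moreover, a transformed sample is a sample from $\bar P$ and loss depends only on means, so
$$g(\sigma^b,P)=g(\sigma^f,\bar P).\tag{1}$$

**Proposition 1** *For every rule $\sigma$ and every distribution $P$,*
$$2\,g(\sigma^b,P)\le g(\sigma,\bar P)+g(\sigma,\bar P^s).\tag{2}$$
*The inequality is strict if $\mu_1(P)\ne\mu_2(P)$ and $\sigma$ deviates under $\bar P$.*

**Proof.** Let $B=\bar P$, $p=B(1,0)$, $q=B(0,1)$ and $\gamma=g(2,B)-g(1,B)$. Then $\gamma$ has the sign of $\mu_1-\mu_2=p-q$.

From a binary sample $x$ with lead $d=d_x$, delete $d$ observations won by the leader. The rest contains $(1,0)$ and $(0,1)$ equally often, so it has the same probability $c=c_x$ under $B$ and $B^s$.

If action 1 leads, then $x$ has probability $cp^d$ under $B$ and $cq^d$ under $B^s$. Switching to the trailing action changes the loss by $\gamma$ under $B$ and by $-\gamma$ under $B^s$. If action 2 leads, $B$ and $B^s$ trade roles. At a tie the two effects of a switch cancel. Summing over $x$ and using the symmetry of $\sigma^f$ gives
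$$g(\sigma,B)+g(\sigma,B^s)-2g(\sigma^f,B)=\sum_x c_x\,\gamma\,\bigl(p^{d_x}-q^{d_x}\bigr)\,e_\sigma(x).\tag{3}$$

Every term is nonnegative. If $\sigma$ deviates under $B$, then some $x$ has $c_x$, $d_x$ and $e_\sigma(x)$ all positive, and its term is positive when $p\ne q$. Now apply (1). ■

The theorem follows.

**Proposition 2** (Schlag, 2007)

*(i) If $\sigma$ is symmetric and $B$ is binary, then $g(\sigma^b,B)\le g(\sigma,B)$. The inequality is strict if $\mu_1(B)\neq\mu_2(B)$ and $\sigma$ deviates under $B$.*

*(ii) The rule $\sigma^b$ attains minimax risk, and some least favorable prior is supported on binary distributions.*

*(iii) Let $\sigma$ attain minimax risk and let $B$ be a binary distribution in the support of a least favorable prior. Suppose that loss reflects learning when learning matters and $V>0$, or alternatively that $\mu_1(B)\ne\mu_2(B)$. Then $\sigma$ does not deviate under $B$.*

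**Proof.** Part (i). Take $P=B$ in Proposition 1. The right side of (2) equals $2g(\sigma,B)$.

Part (ii). For $P\in\mathcal P$ the right side of (2) is at most twice the maximal risk of $\sigma$ on $\mathcal P$. Hence $\sigma^b$ attains minimax risk.

By (1), $V$ is the supremum of the continuous function $g(\sigma^f,\cdot)$ over the binary members of $\mathcal P$. These form a closed subset of a simplex, so the supremum is attained at some $B$. By (2), every rule has risk at least $V$ against the prior with equal weights on $B$ and $B^s$. Since $\sigma^b$ has risk at most $V$ against every prior, this prior is least favorable.

Part (iii). Let $Q$ be the given least favorable prior. By the previous paragraph $g(\sigma^b,Q)\ge V$, so $g(\sigma^b,P)=V$ for $Q$-almost all $P$. Hence there are such $P\in\mathcal P$ arbitrarily close to $B$. If $P$ is close enough, it has two further properties.

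First, $\mu_1(P)\ne\mu_2(P)$. Under the first hypothesis this holds because $g(\sigma^b,P)=V>0$, and under the second because means are continuous.

Second, $\bar P(z)>0$ for each of the at most four points $z$ with $B(z)>0$. Indeed, every $P$ near $B$ gives positive probability to the open set $\{y:|y_1-z_1|+|y_2-z_2|<1\}$, because $B$ does. On that set
$$\Pr(t(y)\ne z)\le|y_1-z_1|+|y_2-z_2|<1.$$

So if $\sigma$ deviated under $B$, it would deviate under $\bar P$, and Proposition 1 would give
$$2V<g(\sigma,\bar P)+g(\sigma,\bar P^s)\le 2V.\qquad ■$$

**Remark 1** The only computation in the proof is the sign of a term in (3), and this sign is itself a case of the theorem. Take the symmetric rule that chooses the trailing action at an untied binary sample $x$ and at its mirror image, and agrees with $\sigma^f$ elsewhere. Its excess risk at $B$ is exactly $c_x\gamma(p^{d_x}-q^{d_x})$. Every proof of part (i) therefore establishes this sign.

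**Remark 2** The weak inequality (2) needs only a symmetric loss that depends on the means and satisfies $\gamma(p-q)\ge0$. Thus $\sigma^b$ attains minimax risk even if loss is discontinuous or $\mathcal P$ is not closed. This covers the selection loss $1_{\{\mu_i\le\mu_{3-i}-\delta\}}$ and the relative minimax loss $1_{\{\mu_i<\mu_{3-i}\}}$ discussed by Schlag (2007).

### 4.1 Zero Minimax Risk

The original part (iii) assumes only that loss reflects learning when learning matters. It thus includes one case that we have left out, namely $V=0$ together with $\mu_1(B)=\mu_2(B)$.

This case is degenerate, since $V>0$ as soon as some $P\in\mathcal P$ has $0<\mu_1-\mu_2<1$. For such $P$ we have $\bar P(1,0)<1$, so with positive probability action 1 wins no transformed observation. Action 2, whose loss is positive, is then chosen with probability at least $1/2$.

In the omitted case the claim can fail.

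**Example 1** Let $n=2$ and let loss be regret. Let $\mathcal P$ consist of the point masses at $(1,0)$ and $(0,1)$ and the uniform distribution $U$ on $\{0,1\}^2$. Every $t$ is $\mathcal P$ invariant. The rule that applies fictitious play to the first observation alone has zero risk on $\mathcal P$. So it attains minimax risk, and every prior is least favorable, including the point mass at $U$. Yet this rule deviates under $U$, at the sample $((0,0),(1,0))$.

### 4.2 Invariance

Schlag (2007) states that a $\mathcal P$ invariant transformation exists whenever each member of $\mathcal P$ shares its means with a binary member. The next example satisfies that condition but has no invariant transformation, and the conclusion of part (ii) fails.

**Example 2** Let $n=2$ and let loss be regret. Define
$$P(\tfrac23,0)=\tfrac34,\quad P(0,\tfrac23)=\tfrac14,\qquad B(1,0)=\tfrac13,\quad B(1,1)=\tfrac16,\quad B(0,0)=\tfrac12,$$
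and let $\mathcal P=\{P,P^s,B,B^s\}$. Both $P$ and $B$ have means $(\frac12,\frac16)$. Hence risk on $\mathcal P$ is one third of the probability of choosing the worse action.

Every mean preserving transformation gives $\bar P(1,0)=\frac12$, $\bar P(0,1)=\frac16$ and $\bar P(0,0)=\frac13$, so $\bar P\notin\mathcal P$. Under $\bar P$, action 2 leads with probability $\frac5{36}$ and there is a tie with probability $\frac5{18}$. Thus $\sigma^b$ errs at $P$ with probability $\frac5{18}$. The rule $\sigma^f$ errs with probability $\frac14$ at $P$ and $P^s$, and $\frac29$ at $B$ and $B^s$. Both numbers are below $\frac5{18}$, so no version of $\sigma^b$ attains minimax risk.

## 5 Repeated Choice

Two further results of Schlag (2007) follow quickly. The first is that binomial fictitious play is ex-ante improving. Let $\pi_n(P)$ be its expected payoff after $n$ observations.

**Corollary 1** *For all $n$ and $P$, $\pi_{n+1}(P)\ge\pi_n(P)$. If $0<|\mu_1-\mu_2|<1$, then $\pi_{n+2}(P)>\pi_n(P)$.*

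**Proof.** Let loss be regret. By (1) we may assume that $P$ is binary. Applying $\sigma^f$ to the first $n$ observations of a longer sample is a symmetric rule, so Proposition 2(i) gives the weak inequality.

For strictness we show that this rule deviates when the sample size is $n+2$. Assume $\mu_1>\mu_2$, so that $0<P(1,0)<1$. If $(0,0)$ or $(1,1)$ has positive probability, begin with $n$ copies of it. Otherwise begin with $n$ observations that alternate $(0,1),(1,0),\dots$. In both cases append $(1,0)$ twice. Action 1 now leads, but the rule chooses action 2 with probability at least $1/2$. ■

If $|\mu_1-\mu_2|=1$, one observation reveals the better action and further observations cannot help.

Now suppose that an action is chosen in every round and that both payoffs are then observed. A strategy consists of one rule for each sample size. Let total loss be a bounded sum of losses as in Section 4, one for each round.

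**Corollary 2** *Using $\sigma^b$ in every round attains minimax risk for total loss.*

**Proof.** The distributions $\bar P$ and $\bar P^s$ depend neither on $n$ nor on the loss. Add (2) over the rounds and take the supremum over $P\in\mathcal P$. ■

## 6 Conclusion

Rounding preserves the means, and cancellation reduces a binary sample to its lead. Together these facts give inequality (2), which compares binomial fictitious play with every rule, one distribution at a time. Optimality among symmetric rules and the minimax property are then immediate. Topology enters only in the two claims that mention a least favorable prior.
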